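\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cN}{\mathcal{N}}

\title{A Short Proof of the Statistical Query Lower Bound\\ for Smoothed Agnostic Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Diakonikolas and Kane~\cite{DK26} proved that smoothed agnostic learning of halfspaces
under the Gaussian distribution on $\R^d$ has Statistical Query (SQ) complexity
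$d^{\Omega(\log(1/\eps)+(\sigma+\eps)^{-2})}$, for excess error $\eps$ and smoothing parameter $\sigma$.
Their proof combines infinite-dimensional LP duality, a general theorem on non-Gaussian component analysis,
and a separate degree lower bound for each term in the exponent.
We give a short, self-contained proof that needs none of these.
The conditional mean of our hard labels is the derivative of a single Hermite function,
a Gaussian counterpart of a witness that Sinen~\cite{Sin26} constructed on the hypercube.
We analyze it using one recurrence and integration by parts.
The argument also improves the exponent, to order $\log(1+\sigma^2/\eps^2)/\log(1+\sigma^2)$.
For $\eps^{0.99}\le\sigma<1/2$ this is $\Theta(\log(1/\eps)/\sigma^2)$, the exponent of the known upper bound.
\end{abstract}

\section{Introduction} \label{sec:intro}

An agnostic learner~\cite{Hau92,KSS94} for a class $\mathcal{C}$ sees labeled examples from a distribution $D$
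on $\R^d\times\{\pm1\}$. The labels are arbitrary, and the learner has to predict them almost as well as
the best function in $\mathcal{C}$. With no restriction on the examples, this is believed to be intractable
already for halfspaces~\cite{Dan16}. With Gaussian examples, $L_1$-polynomial regression learns halfspaces
in polynomial time for each fixed excess error $\eps$~\cite{KKMS08}, but the exponent grows polynomially with $1/\eps$.

The smoothed model of~\cite{CKKMS24} eases the learner's task in another way:
the competing classifier is evaluated on a noisy copy of the example.
We state the definition for Gaussian examples, since a lower bound in this case applies to every larger family of marginals.

\begin{definition}[Smoothed Agnostic Learning~\cite{CKKMS24}] \label{def:smoothed}
For $\sigma\ge0$ and a distribution $D$ on $\R^d\times\{\pm1\}$, let
\[
\opt_\sigma \eqdef \inf_{f\in\mathcal{C}}\ \Pr_{(x,y)\sim D,\ z\sim\cN_d}\,[f(x+\sigma z)\ne y]\;,
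\]
where $z$ is an independent standard Gaussian vector.
A {\em $(\sigma,\eps)$-learner} for $\mathcal{C}$ is an algorithm that, for every $D$ with standard Gaussian $x$-marginal,
returns with probability at least $1/2$ a function $h:\R^d\to\{\pm1\}$ satisfying $\Pr_D[h(x)\ne y]\le\opt_\sigma+\eps$.
\end{definition}

Improving on~\cite{CKKMS24}, Koehler and Wu~\cite{KW25} showed that $L_1$-polynomial regression learns halfspaces in this model
with complexity $d^{\tilde O(1/\sigma^2)\log(1/\eps)}$, even under subgaussian marginals.
For Gaussian marginals, Diakonikolas and Kane~\cite{DK26} gave the upper bound $d^{O(\log(1/\eps)/\sigma^2)}$.
Their main theorem is a Statistical Query lower bound of $d^{\Omega(\log(1/\eps)+(\sigma+\eps)^{-2})}$.\footnote{The
second term is printed as $1/(\sigma+\eps)^{-2}$ in \cite[Theorem~1.3]{DK26}.
The abstract and the proof there show that $(\sigma+\eps)^{-2}$ is meant.}

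The proof of that theorem has four parts.
Infinite-dimensional LP duality, as in~\cite{DKPZ21}, turns a lower bound on $L_1$-approximation degree into a moment-matching distribution.
A theorem of~\cite{DIKR25} on conditional non-Gaussian component analysis turns that distribution into a hard instance.
The degree bound $(\sigma+\eps)^{-2}$ comes from $k$-wise independent Gaussians whose sum is constrained modulo $1$.
The degree bound $\log(1/\eps)$ comes from the Hermite coefficients of the sign function, hypercontractivity and the Paley--Zygmund inequality.
This note addresses the following question:
\begin{center}
{\em Is there one explicit hard instance that gives the whole lower bound by a direct calculation?}
\end{center}
We show that there is. We first recall the model of computation and the concept class.

\paragraph{Statistical Query Model}
In the Statistical Query (SQ) model of Kearns~\cite{Kea98}, all information about $D$ comes from approximate expectations.

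\begin{definition}[\textsc{STAT} Oracle]
Given a function $q:\R^d\times\{\pm1\}\to[-1,1]$, the oracle $\textsc{STAT}(\tau)$ for $D$ may return
any number within $\tau$ of $\E_{D}[q(x,y)]$. We call $\tau$ the {\em tolerance}.
\end{definition}

An SQ algorithm may be adaptive and randomized, and its guarantee must hold for every valid oracle.

\paragraph{Halfspaces}
Halfspaces are the functions $x\mapsto\sign(w\cdot x-t)$. Our hard instances need only $t=0$.
Without smoothing, the SQ lower bound $d^{\Omega(1/\eps^2)}$ was proved in~\cite{DKPZ21},
by LP duality and an approximation theorem of Ganzburg. It is the case $\sigma=0$ of the theorem below.

\subsection{Our Results and Techniques} \label{ssec:results}

We prove the main theorem of~\cite{DK26} in the following stronger form. Define
\[
M \eqdef \frac{\log(1+\sigma^2/\eps^2)}{\log(1+\sigma^2)} \quad\text{for }\sigma>0\;,
\qquad\qquad M\eqdef\frac1{\eps^2}\quad\text{for }\sigma=0\;.
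\]

\begin{theorem}[Main Result] \label{thm:main}
There is an absolute constant $C$ with the following property.
Let $\sigma\ge0$, $0<\eps\le\frac1{20(1+\sigma)}$ and $d\ge\max\{M^2,(2+\sigma)^C\}$.
Then every SQ $(\sigma,\eps)$-learner for halfspaces on $\R^d$ makes at least $2^{\sqrt d}$ queries,
or makes a query of tolerance less than $d^{-M/C}$. Moreover,
\begin{equation} \label{eqn:M}
M\ \ge\ \max\left\{\frac1{(\sigma+\eps)^2}\,,\ \frac{\log(1/\eps)}{\log(2+\sigma)}\right\}.
\end{equation}
\end{theorem}

By \eqref{eqn:M}, the exponent is $\Omega(\log(1/\eps)+(\sigma+\eps)^{-2})$, uniformly over any bounded range of $\sigma$.
This is \cite[Theorem~1.3]{DK26}.

That statement leaves the range of the parameters implicit.
Its proof also takes $\sigma=O(1)$ for the logarithmic term \cite[Lemma~3.8]{DK26},
and its tolerance bound has a constant depending on the degree, so that $d$ must be large \cite[Theorem~3.1]{DK26}.
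Conditions of this kind cannot be dropped.
If $\eps\ge1/2$ there is nothing to learn, and if $\eps\ge1/\sigma$ one query of tolerance $\eps/2$ suffices (Remark~\ref{rem:range}).
If $d$ is small, one can test a net of $(1/\eps)^{O(d)}$ halfspaces.

When $\eps^{0.99}\le\sigma<1/2$, we have $M=\Theta(\log(1/\eps)/\sigma^2)$.
The sum in the exponent of~\cite{DK26} then becomes a product, matching the exponent of their upper bound.
To our knowledge, this was not previously known for Gaussian marginals.

\paragraph{Technical Overview}
We use the hidden-direction scheme of~\cite{DKS17,DKZ20,DKPZ21}:
the label of $x$ has conditional mean $g(v\cdot x)$, for a random unit vector $v$.
The univariate function $g$ must be bounded by $1$, orthogonal to the polynomials of degree less than $m$,
and correlated with the smoothed sign function. For odd $m$, we take
\[
g\ \propto\ u'\;,\qquad\text{where}\quad u(x)=e^{x^2/2}\,\frac{\mathrm{d}^{m+1}}{\mathrm{d}x^{m+1}}\,e^{-x^2}
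\]
is a Hermite function. The product of $g$ with the Gaussian density is a combination of the derivatives of $e^{-x^2}$
of orders $m$ and $m+2$. Integration by parts therefore gives the orthogonality.
It also gives the correlation exactly, for all $\sigma$ at once, because smoothing only rescales $e^{-x^2}$.
The correlation is of order $(1+2\sigma^2)^{-m/2}/\sqrt m$, which accounts for both terms in \eqref{eqn:M}.
Finally, $u$ is the position of an oscillator whose energy decreases away from the origin, and this bounds its velocity $u'$.

The closest earlier construction is due to Sinen~\cite{Sin26}.
For halfspaces on the Boolean hypercube with bit-flip rate $\eta$, that work obtains the exponent $\log(1+\eta/\eps^2)/\eta$
from an explicit witness, an integral of sines against two consecutive Laguerre weights.
It bounds the witness by recognizing the kernel as a weighted Hermite function,
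and computes the correlation from the Fourier expansions of the witness and of majority.
Formally taking the Gaussian limit of that witness gives a multiple of $u'$, and we owe the choice of $g$ to it.
Our contribution is the direct analysis in Gaussian space, which needs no integral representation and no expansion of the sign function.
The energy argument is a version of Sonin's classical method; see \cite[Chapter~VII]{Sze75}.

The step from $g$ to an SQ lower bound uses known ideas, and we prove it in full.
It combines the correlation bound of~\cite{DKS17} with the Cauchy--Schwarz argument of~\cite{Szo09,FGR+13}.
As in~\cite{BBH+21}, we control average correlations through a high moment, so no packing of directions is needed.

\section{Preliminaries} \label{sec:prelims}

\paragraph{Notation}
We write $\cN$ and $\cN_d$ for the standard Gaussian distributions on $\R$ and $\R^d$.
For functions on either space, $\langle f,g\rangle$ is the expectation of $fg$ under the standard Gaussian,
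and $\|f\|_2^2=\langle f,f\rangle$. Orthogonality refers to this inner product.
Integrals without limits are over $\R$ with Lebesgue measure, and logarithms are natural.

\paragraph{Hermite Analysis}
The normalized Hermite polynomials $h_0,h_1,\ldots$, with $\deg h_j=j$, form an orthonormal basis of $L_2(\cN)$.
We need one textbook identity about them.

\begin{fact}[{\cite[Section~11.2]{OD14}}] \label{fact:hermite}
For unit vectors $v,w\in\R^d$, the expectation $\E_{x\sim\cN_d}[h_i(v\cdot x)\,h_j(w\cdot x)]$
equals $(v\cdot w)^j$ if $i=j$, and $0$ otherwise.
\end{fact}

\paragraph{Smoothing Operator}
Let $T_\sigma f(x)=\E_z[f(x+\sigma z)]$, with $z$ a standard Gaussian.
On the line, $T_\sigma$ is convolution with a symmetric measure.
So for $F$ a polynomial times a Gaussian and $f$ bounded,
we have $(T_\sigma F)'=T_\sigma(F')$ and $\int F\cdot T_\sigma f=\int T_\sigma F\cdot f$.
Throughout, $\gamma(x)=e^{-x^2}$. This is a multiple of the Gaussian density of variance $1/2$, and variances add under convolution. Hence
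\begin{equation} \label{eqn:scale}
T_\sigma\gamma(x)=a\,\gamma(ax)\;,\qquad\text{where } a\eqdef(1+2\sigma^2)^{-1/2}\;.
\end{equation}

\paragraph{Analytic Facts}
The hidden direction will be uniform in the set of unit vectors $V\eqdef\{\pm1/\sqrt d\}^d$.

\begin{fact}[Khintchine's Inequality] \label{fact:kh}
For a unit vector $w$ and an even integer $r\ge2$, we have $\E_{v\in V}[(v\cdot w)^r]\le(r/d)^{r/2}$.
\end{fact}
\begin{proof}
Expand the power. Only the monomials with all exponents even contribute, and their expectations do not decrease
when the signs are replaced by independent standard Gaussians. This gives the bound $(r-1)!!\,d^{-r/2}\le(r/d)^{r/2}$.
\end{proof}

\section{Main Results} \label{sec:results}

Section~\ref{ssec:generic} reduces the lower bound to finding a suitable univariate function.
Section~\ref{ssec:halfspaces} constructs the function and proves Theorem~\ref{thm:main}.

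\subsection{Generic SQ Lower Bound} \label{ssec:generic}

\begin{theorem}[Generic SQ Lower Bound] \label{thm:generic}
Let $r\ge m\ge1$ be integers with $r$ even, and let $\tau=(4r/d)^{m/4}$.
Suppose that $g:\R\to[-1,1]$ is orthogonal to all polynomials of degree less than $m$, and that
\[
\langle g,T_\sigma\sign\rangle>2\eps+\tau\;.
\]
Then every SQ $(\sigma,\eps)$-learner for halfspaces on $\R^d$ whose queries have tolerance at least $\tau$
makes at least $2^{r-1}-1$ queries.
\end{theorem}

Write $g_v(x)=g(v\cdot x)$. The theorem holds because a fixed test correlates with very few of these functions.

\begin{proposition} \label{prop:test}
With $g$, $r$ and $\tau$ as in Theorem~\ref{thm:generic}, every $b:\R^d\to[-1,1]$ satisfies
\[
\Pr_{v\in V}\big[\,|\langle b,g_v\rangle|>\tau\,\big]\le2^{-r}\;.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $D_v$ be the distribution with $x\sim\cN_d$ and $\E[y\mid x]=g_v(x)$.
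Let $D_0$ have $x\sim\cN_d$ and $\E[y\mid x]=0$. For any query $q$,
\[
\E_{D_v}[q]-\E_{D_0}[q]=\langle b_q,g_v\rangle\;,\qquad\text{where } b_q(x)=\tfrac12\big(q(x,1)-q(x,-1)\big)\in[-1,1]\;.
\]
Consider the oracle for $D_v$ that answers $\E_{D_0}[q]$ if this is within $\tau$ of $\E_{D_v}[q]$, and answers $\E_{D_v}[q]$ otherwise.

Suppose the learner makes at most $Q$ queries. Fix its random bits and run it with the answers $\E_{D_0}[q]$.
The resulting queries and hypothesis $h$ do not depend on $v$.
By Proposition~\ref{prop:test}, for all but a $(Q+1)2^{-r}$ fraction of $v\in V$,
we have $|\langle h,g_v\rangle|\le\tau$ and $|\langle b_q,g_v\rangle|\le\tau$ for each of these queries.
For such $v$, the run with the oracle for $D_v$ is identical and also returns $h$.
Comparing with the halfspace $\sign(v\cdot x)$ under $D_v$ gives
\[
\opt_\sigma+\eps\ \le\ \frac{1-\langle g,T_\sigma\sign\rangle}2+\eps\ <\ \frac{1-\tau}2\ \le\ \frac{1-\langle h,g_v\rangle}2\ =\ \Pr_{D_v}[h(x)\ne y]\;,
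\]
so the learner fails. Averaging over the random bits, there is a $v$ on which it succeeds with probability at most $(Q+1)2^{-r}$.
Hence $(Q+1)2^{-r}\ge1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
We have $g=\sum_{j\ge m}c_jh_j$ with $\sum_j c_j^2\le1$. So Fact~\ref{fact:hermite} gives
\[
|\langle g_v,g_w\rangle|=\Big|\sum_{j\ge m}c_j^2\,(v\cdot w)^j\Big|\le|v\cdot w|^m\;.
\]
Let $A$ be the set of $v\in V$ with $|\langle b,g_v\rangle|>\tau$, which we may assume is nonempty.
Let $s_v$ be the sign of $\langle b,g_v\rangle$, and let $G=\E_{v\in A}[s_vg_v]$. By Cauchy--Schwarz,
\[
\tau^2\le\langle b,G\rangle^2\le\|G\|_2^2\le\E_{v,w\in A}\,|v\cdot w|^m\;.
\]
Raise this to the power $r/m\ge1$, and apply Jensen's inequality and Fact~\ref{fact:kh}:
\[
(4r/d)^{r/2}\ \le\ \E_{v,w\in A}\,|v\cdot w|^r\ \le\ \frac{|V|}{|A|}\,\E_{w\in A}\,\E_{v\in V}\,|v\cdot w|^r\ \le\ \frac{|V|}{|A|}\,(r/d)^{r/2}\;.
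\]
Thus $|A|/|V|\le2^{-r}$.
\end{proof}

\subsection{Smoothed Agnostic Learning of Halfspaces: Proof of Theorem~\ref{thm:main}} \label{ssec:halfspaces}

\begin{theorem}[An Explicit Hard Function] \label{thm:witness}
For every odd $m\ge1$ there is a function $g:\R\to\R$ such that:
\begin{enumerate}[label=(\roman*)]
\item $|g(x)|\le1$ for all $x$;
\item $g$ is orthogonal to all polynomials of degree less than $m$;
\item $\langle g,T_\sigma\sign\rangle\ge(1+2\sigma^2)^{-m/2}/(4\sqrt m)$ for all $\sigma\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Differentiating the identity $\gamma'+2x\gamma=0$ a total of $j\ge1$ times gives
\begin{equation} \label{eqn:rec}
\gamma^{(j+1)}+2x\gamma^{(j)}+2j\gamma^{(j-1)}=0\;.
\end{equation}
Let $u=e^{x^2/2}\gamma^{(m+1)}$, which is an even polynomial times $e^{-x^2/2}$.
Evaluating \eqref{eqn:rec} at $0$ shows that $u(0)=-2m\gamma^{(m-1)}(0)$, and by induction that $u(0)\ne0$. Define
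\[
g\eqdef-\frac{u'}{\sqrt{2m+3}\ u(0)}\;.
\]
Using \eqref{eqn:rec} with $j=m+1$ and with $j=m+2$, respectively, we find
\begin{align}
u'&=e^{x^2/2}\big(\gamma^{(m+2)}+x\gamma^{(m+1)}\big)
   =e^{x^2/2}\big(\tfrac12\gamma^{(m+2)}-(m+1)\gamma^{(m)}\big)\;, \label{eqn:first}\\
u''&=e^{x^2/2}\big(\gamma^{(m+3)}+2x\gamma^{(m+2)}+(1+x^2)\gamma^{(m+1)}\big)
   =-(2m+3-x^2)\,u\;. \label{eqn:second}
\end{align}

\medskip\noindent{\em Proof of (i).}
Consider the energy $W=(u')^2+(2m+3-x^2)u^2$. By \eqref{eqn:second},
\[
W=(u')^2-uu''\qquad\text{and}\qquad W'=-2xu^2\;.
\]
So $W$ is largest at $0$, where it equals $(2m+3)u(0)^2$ because $u'(0)=0$.
Since $u'$ vanishes at infinity, $|u'|$ attains its maximum at some point $x_0$, and $u''(x_0)=0$.
Therefore $u'(x_0)^2=W(x_0)\le(2m+3)u(0)^2$.

\medskip\noindent{\em Proof of (ii).}
By \eqref{eqn:first}, for every $F$ of polynomial growth,
\begin{equation} \label{eqn:pair}
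\sqrt{2\pi}\,\langle u',F\rangle=\frac12\int\gamma^{(m+2)}F-(m+1)\int\gamma^{(m)}F\;.
\end{equation}
If $F$ is a polynomial of degree less than $m$, both integrals vanish after $m$ integrations by parts.

\medskip\noindent{\em Proof of (iii).}
For $j\ge1$, the fundamental theorem of calculus on each half-line and \eqref{eqn:scale} give
\[
\int\gamma^{(j)}\cdot T_\sigma\sign=\int(T_\sigma\gamma)^{(j)}\cdot\sign=-2\,(T_\sigma\gamma)^{(j-1)}(0)=-2a^j\gamma^{(j-1)}(0)\;.
\]
This equals $-2a^{m+2}u(0)$ for $j=m+2$, and $a^mu(0)/m$ for $j=m$. Substituting in \eqref{eqn:pair},
\[
\langle g,T_\sigma\sign\rangle=\frac{a^{m+2}+(1+1/m)\,a^m}{\sqrt{2\pi(2m+3)}}\ \ge\ \frac{a^m}{\sqrt{4\pi m}}\ \ge\ \frac{a^m}{4\sqrt m}\;,
\]
where the first inequality uses $2m+3\le2m(1+1/m)^2$.
\end{proof}

It remains to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first check \eqref{eqn:M}. Since $\log(1+\sigma^2)\le\sigma^2$,
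\[
M\ \ge\ \int_0^1\frac{\mathrm{d}s}{\eps^2+s\sigma^2}\ \ge\ \frac1{(\sigma+\eps)^2}\;.
\]
If $\sigma\le1$, the integral is also at least $\log(1+\eps^{-2})\ge2\log(1/\eps)\ge\log(1/\eps)/\log(2+\sigma)$.
If $\sigma>1$, the numerator of $M$ is at least $2\log(1/\eps)$ and its denominator is at most $2\log(2+\sigma)$.
This proves \eqref{eqn:M}.

Take $C=24000$. Let $m$ be the largest odd integer not exceeding $\max\{1,M/500\}$, so that $3m\ge m+2>M/500$.
Let $r$ be an even integer in $[2\sqrt d,4\sqrt d]$. Then $r\ge m$, because $d\ge M^2$.
Since $d\ge(2+\sigma)^C\ge16^4$, the tolerance in Theorem~\ref{thm:generic} satisfies
\[
\tau\ \le\ (16/\sqrt d)^{m/4}\ \le\ d^{-m/16}\ \le\ d^{-M/C}\ \le\ (2+\sigma)^{-M}\ \le\ \eps\;,
\]
where the last step is \eqref{eqn:M}.

Next we claim that $m(1+2\sigma^2)^m<1/(144\eps^2)$.
For $m=1$, this follows from the hypothesis $\eps\le1/(20(1+\sigma))$.
Otherwise $m\le M/500$, and the claim is immediate if $\sigma=0$. If $\sigma>0$, it follows from Bernoulli's inequality:
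\[
1+\sigma^2m(1+2\sigma^2)^m\le(1+m\sigma^2)(1+2\sigma^2)^m\le(1+\sigma^2)^{3m}
\le\Big(1+\frac{\sigma^2}{\eps^2}\Big)^{3/500}\le1+\frac{3\sigma^2}{500\eps^2}\;.
\]
By the claim, the function of Theorem~\ref{thm:witness} has $\langle g,T_\sigma\sign\rangle>3\eps\ge2\eps+\tau$.
By Theorem~\ref{thm:generic}, a learner whose tolerances are all at least $d^{-M/C}\ge\tau$
makes at least $2^{r-1}-1\ge2^{\sqrt d}$ queries.
\end{proof}

\begin{remark} \label{rem:range}
The hypothesis on $\eps$ is necessary up to a constant factor. The case $\eps\ge1/2$ is trivial, so suppose that $\eps\ge1/\sigma$.
A halfspace $f$ with unit normal $w$ satisfies $|T_\sigma f(x)-T_\sigma f(0)|\le|w\cdot x|/\sigma$.
Hence $\E[y\,T_\sigma f(x)]\le|\E[y]|+\eps$, and the better constant hypothesis has error at most $\opt_\sigma+\eps/2$.
Choosing the constant from one query for $\E[y]$, of tolerance $\eps/2$, loses at most another $\eps/2$.
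In particular, no bound $d^{\Omega(\log(1/\eps))}$ holds uniformly over all $\sigma$.
\end{remark}

\section{Conclusions} \label{sec:concl}

One explicit function gives the SQ lower bound for smoothed agnostic learning of halfspaces, from $\sigma=0$ up to $\sigma$ of order $1/\eps$.
The proof does not pass through approximation degree, but a degree bound follows from it.
For every polynomial $p$ of degree less than an odd $m$, Theorem~\ref{thm:witness} gives
\[
\E_{x\sim\cN}\,|T_\sigma\sign(x)-p(x)|\ \ge\ \langle g,T_\sigma\sign-p\rangle\ \ge\ \frac{(1+2\sigma^2)^{-m/2}}{4\sqrt m}\;.
\]
Our construction is specific to halfspaces. It does not replace the duality argument of \cite[Theorem~3.1]{DK26} for general concept classes.
It would be interesting to find similarly explicit hard functions for intersections of halfspaces or for polynomial threshold functions.

\end{document}
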